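# Optimal Sample Complexity of Riemannian Newton-type Optimization under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex optimization with sampled gradients and Hessians under the strong growth condition, a standard model of interpolation. Roy, Balasubramanian, Ghadimi and Mohapatra showed that stochastic cubic regularization then finds an approximate local minimizer from $O(\epsilon^{-5/2})$ samples. They conjectured that the deterministic rate $\epsilon^{-3/2}$ is out of reach without an interpolation assumption on the Hessians. We prove this for all randomized algorithms.

When the sampled Hessians have bounded second moment, we also determine the optimal rates up to logarithms. An approximate local minimizer costs $\tilde\Theta(\epsilon^{-5/2})$ samples, and an $\epsilon$-stationary point costs $\tilde\Theta(\epsilon^{-23/14})$. The latter is less than the $\epsilon^{-7/4}$ that first-order methods need even with exact gradients. The upper bounds hold on every complete Riemannian manifold, and the lower bounds hold already in Euclidean space.

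## 1 Introduction

Second-order methods take few iterations on non-convex learning problems, but exact derivatives are expensive on large datasets. Deng and Mu [1] address this on manifolds by estimating the gradient and Hessian from separate batches and controlling the step by cubic regularization.

Their experiments show an asymmetry. Hessian subsampling helped in both of their tasks, while gradient subsampling helped in matrix completion and hurt in principal component analysis. One difference between the tasks is that their synthetic completion problems can be fitted exactly, so every sampled gradient vanishes at the solution. The sampled Hessians remain noisy there. This suggests asking how many samples are needed when gradient noise shrinks with the gradient and Hessian noise does not.

Such gradient noise is modelled by the strong growth condition. Under it, stochastic gradient descent finds an $\epsilon$-stationary point from $O(\epsilon^{-2})$ samples [2], the best bound we know of for this condition. With exact gradients and a Lipschitz Hessian, momentum gives $O(\epsilon^{-7/4})$ [6, 7], and no first-order method does better [8].

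With exact Hessians, cubic regularization attains the optimal rate $\epsilon^{-3/2}$ [4, 9]. Hessians can also be reused over many steps [10]. Adil et al. [11] trade exact gradients against approximate Hessians; see also [12] and the lower bounds in [13]. For exact gradients in Euclidean space, the exponent in our Theorem 1 can be derived from [11] by minibatching. That analysis does not cover gradient noise. With gradient noise of constant variance, the rate is $\epsilon^{-3}$, and lower bounds for finding local minimizers are known [14, 15]. These allow gradient noise at stationary points, which strong growth forbids.

The closest work is that of Roy et al. [3]. Under strong growth they obtain $O(\epsilon^{-5/2})$ for stochastic cubic regularization. They believe that this cannot be improved, and in particular cannot reach $\epsilon^{-3/2}$, without an interpolation assumption on the Hessians. They also analyze perturbed gradient descent under an additional tail assumption, which we do not make.

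We aim to determine the complexity of this problem over all algorithms. We keep the subsampled cubic step of [1], but estimate the Hessian only coarsely and reuse it for many iterations. When the gradient becomes too small for the coarse model, the estimate serves as a preconditioner in a momentum solver. Our contributions are as follows.

1. The resulting method finds an $\epsilon$-stationary point from $\tilde O(\epsilon^{-23/14})$ samples (Theorem 1).
2. Every algorithm needs $\Omega(\epsilon^{-23/14})$ samples (Theorem 2). This improves on the bound $\Omega(\epsilon^{-3/2})$ inherited from [4].
3. Approximate local minimizers cost $\tilde\Theta(\epsilon^{-5/2})$ samples. Under the stronger fourth-moment assumption of [3], they still cost $\Omega(\epsilon^{-13/6})$ (Theorem 3).

## 2 Notations and Preliminaries

Let $\mathcal M$ be a complete Riemannian manifold of dimension $d\ge2$. We write $\mathcal P_s$ for parallel transport along $t\mapsto{\rm Exp}_x(ts)$, $0\le t\le1$. Operators carry the spectral norm unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change between lines.

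**Assumption 1 (Objective).** The function $f$ is twice continuously differentiable and $f(x_0)-\inf f\le\Delta$. For all $x$ and $s$,
$$\|\mathcal P_s^{-1}\,{\rm Hess}f({\rm Exp}_xs)\,\mathcal P_s-{\rm Hess}f(x)\|\le L\|s\|.$$

Put $g={\rm grad}f(x)$, $H={\rm Hess}f(x)$ and $q(s)=\langle g,s\rangle+\frac12\langle s,Hs\rangle$. By [16, Proposition 2.4],
$$|f({\rm Exp}_xs)-f(x)-q(s)|\le\tfrac L6\|s\|^3,\qquad \|\mathcal P_s^{-1}{\rm grad}f({\rm Exp}_xs)-\nabla q(s)\|\le\tfrac L2\|s\|^2.\tag{1}$$

**Assumption 2 (Oracle).** A call at $x$ uses fresh randomness and returns a tangent vector $\hat G$ and a self-adjoint operator $\hat H$ such that
$$\mathbb E\hat G=g,\qquad \mathbb E\|\hat G\|^2\le\rho\|g\|^2,\qquad \mathbb E\hat H=H,\qquad \mathbb E\|\hat H\|^2\le K^2.$$

The second relation is the strong growth condition. The last two imply $\|H\|\le K$. Roy et al. assume a Lipschitz gradient and $\mathbb E\|\hat H-H\|_F^4\le\sigma^4$, which together give a bound $K$.

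A point is *$\epsilon$-stationary* if $\|g\|\le\epsilon$. It is an *$\epsilon$-local minimizer* if also $H\succeq-\sqrt{L\epsilon}\,I$. Define
$$T=\frac{\Delta\sqrt L}{\epsilon^{3/2}},\qquad \kappa=\frac{K^2}{L\epsilon}.$$
Throughout, $\kappa$ exceeds a large absolute constant and $T\ge\kappa^{2/7}$. Both conditions hold for all sufficiently small $\epsilon$.

## 3 Proposed Method

### 3.1 Main Algorithm

Let $\Lambda$ be a large absolute constant. Rescale $f$ and the metric so that $L=1$ and $\epsilon=4\Lambda$. This leaves $T$ and $\kappa$ unchanged. Set
$$k=\lceil\max(\Lambda,K^{2/7})\rceil,\quad \lambda=\Lambda k^2,\quad \delta=\frac\lambda{32},\quad \theta=\frac1\Lambda,\quad a=\frac1{8k}.$$
The algorithm maintains estimates $G$ and $B$ with
$$\|G-g\|\le\theta\|g\|,\qquad \|B-H\|\le\delta.\tag{2}$$
They are computed as in Lemma 1 below. The cubic model is
$$\langle G,s\rangle+\tfrac12\langle s,(B+2\delta I)s\rangle+\tfrac13\|s\|^3.\tag{3}$$

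**Algorithm 1 (Main solver).** Start at $x=x_0$. As a warm-up, replace $x$ by ${\rm Exp}_x(-G/K)$ for as long as a fresh estimate satisfies $\|G\|^2>32\delta\Delta$. Then repeat:

1. Estimate $G$. If $B$ has not yet been sampled, or the steps since it was sampled have total length above $\delta/2$, sample it to accuracy $\delta/2$.
2. If $\|G\|>a\lambda$ or $\lambda_{\min}(B)<-4\delta$, let $s$ be a global minimizer of (3).
3. Otherwise run Algorithm 2.
   - If it returns a *step*, call that step $s$.
   - If it returns a *candidate* $\bar s$, estimate the gradient at ${\rm Exp}_x\bar s$, and output this point if the estimate has norm at most $2\Lambda$.
   - In all remaining cases put $s=0$.
4. Replace $x$ by ${\rm Exp}_xs$ and $B$ by $\mathcal P_sB\mathcal P_s^{-1}$.

### 3.2 Subproblem Solver

Let $\hat G(s)$ be the mean of $\lceil\rho/\theta^2\rceil$ fresh gradient samples at ${\rm Exp}_xs$, transported back to $x$. Put $m=\lceil\log_2(K+3\lambda)\rceil$.

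**Algorithm 2 (Preconditioned momentum solver).** Set $y_0=v_0=s_{-1}=0$. For $t=0,\dots,k-1$:

1. Starting from $s=s_{t-1}$, apply the update
$$s\leftarrow s-(B+\lambda I)^{-1}\big(\hat G(s)+\lambda(s-y_t)\big)$$
$m$ times. Abort if $\|s\|>1$ at any time. Call the result $s_t$.
2. Put $w_t=(y_t-s_t)/4$ and $v_{t+1}=v_t-w_t$.
3. If $\|v_{t+1}\|^2+\sum_{j\le t}\|w_j\|^2>a^2$, return the step $s_t$.
4. Put $y_{t+1}=y_t+v_{t+1}-w_t$.

If the loop ends, return the candidate $\bar s=\frac1k\sum_ts_t$.

This is a heavy-ball method on the Moreau envelope of $q$. Its alternative between descent and a small averaged gradient follows [6, 7], and preconditioning momentum by an old Hessian follows [11]. The extra term $-w_t$ in the last step is a discrete Hessian-driven damping [19]. Here it dissipates the oscillations that multiplicative noise would otherwise amplify.

## 4 Convergence Analysis

### 4.1 Supporting Lemmas

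**Lemma 1 (Gradient and Hessian Sampling Size).** Let $0<\omega<1/2$. An estimate with $\|G-g\|\le\theta\|g\|$ can be computed from $O(\lceil\rho/\theta^2\rceil\log(1/\omega))$ calls. An estimate with $\|B-H\|\le\delta/2$ can be computed from $O(\lceil K^2\delta^{-2}\log d\rceil\log(1/\omega))$ calls. Each fails with probability at most $\omega$.

A cubic step with a relative gradient error can increase $f$. We therefore measure progress by
$$\Phi(x)=f(x)+\tfrac1{128}\psi(\|{\rm grad}f(x)\|),\qquad \psi(u)=u\big(\sqrt{\delta^2+u}-\delta\big)\le\frac{u^2}{2\delta}.$$

**Lemma 2 (Cubic Step).** Let $L=1$, and let (2) hold with any $\delta>0$ and $\theta\le1/512$. A global minimizer $s$ of (3) satisfies
$$\Phi({\rm Exp}_xs)\le\Phi(x)-\tfrac1{256}\big(\psi(\|g\|)+2\delta\|s\|^2\big).$$
If $\lambda_{\min}(B)<-4\delta$, then $\|s\|>2\delta$.

**Lemma 3 (Momentum Solver).** Use the parameters of Section 3. Suppose that $\|g\|\le2a\lambda$, $\|B-H\|\le\delta$ and $B\succeq-4\delta I$. The following hold for all large $\Lambda$, with $C$ independent of $\Lambda$.

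1. With probability at least $1-C/\Lambda$, Algorithm 2 returns either a step or a candidate with $\|{\rm grad}f({\rm Exp}_x\bar s)\|\le\Lambda$.
2. There is a random variable $R\ge0$ with $\mathbb ER\le C$ such that any returned step $s$ satisfies $\Phi({\rm Exp}_xs)\le\Phi(x)-\Lambda/64+R$.

The proofs are in Appendices A and B.

### 4.2 Main Results

**Theorem 1 (Complexity of Algorithm 1).** Under Assumptions 1 and 2, with probability at least $2/3$, Algorithm 1 outputs an $\epsilon$-stationary point within
$$O\big(T\kappa^{1/7}(\rho+\log d)\log T\big)$$
oracle calls. Here $T\kappa^{1/7}=\Delta L^{5/14}K^{2/7}\epsilon^{-23/14}$.

**Theorem 2 (Lower Bound for Stationary Points).** Let $\rho>1$. For every randomized algorithm making at most $cT\kappa^{1/7}$ calls, there is an instance on $\mathbb R^d$ satisfying Assumptions 1 and 2 on which its output is $\epsilon$-stationary with probability at most $1/3$. The dimension is polynomial in $T$, $\kappa$ and $\rho/(\rho-1)$.

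**Theorem 3 (Complexity of Local Minimizers).**

1. Under Assumptions 1 and 2, subsampled cubic regularization finds an $\epsilon$-local minimizer with probability at least $2/3$ within $O(T\kappa(\rho+\log d)\log T)$ calls. Here $T\kappa=\Delta K^2L^{-1/2}\epsilon^{-5/2}$.
2. For every $\rho>1$, finding an $\epsilon$-local minimizer requires $cT\kappa$ calls, in the sense of Theorem 2.
3. If the oracle must also satisfy $\mathbb E\|\hat H-H\|_F^4\le K^4$, then $cT\kappa^{2/3}=\Omega(\epsilon^{-13/6})$ calls are still required.

For fixed $\rho>1$, Theorems 1 and 2 match up to logarithms, as do the first two parts of Theorem 3. The proofs are in Appendices C–E.

### 4.3 Computational Complexity Analysis

The exponent $23/14$ comes from a balance of two costs. In the units of Section 3 there are $O(T)$ iterations, each using about $k$ gradient samples. A Hessian estimate of accuracy about $k^2$ costs about $K^2/k^4$ samples and lasts about $k^2$ iterations. The cost per iteration is thus about $k+K^2/k^6$, which is smallest when $k^7\approx K^2$. We count oracle calls only, and not the linear algebra with $B$.

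## 5 Conclusion

Under strong growth and a second-moment bound on the sampled Hessians, stationary points cost $\tilde\Theta(\epsilon^{-23/14})$ samples and local minimizers cost $\tilde\Theta(\epsilon^{-5/2})$. The deterministic rate is unattainable for both.

Our lower bounds concern unbiased oracles as in Assumption 2. They do not cover methods that evaluate one smooth sampled loss at several points. Under stronger moment assumptions on the Hessians the exact exponents remain open, although $3/2$ is excluded by Theorem 3(3) and by the remark ending Appendix D.

## Appendix A: Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

A mean of $b$ gradient samples has mean squared error at most $\rho\|g\|^2/b$. For Hessians the corresponding bound is $CK^2\log d/b$. It follows from symmetrization and the matrix Khintchine inequality [18], which for independent random signs $\varepsilon_i$ states
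$$\mathbb E\Big\|\sum\varepsilon_iA_i\Big\|^2\le C\log d\,\Big\|\sum A_i^2\Big\|.$$
Choose $b$ so that a mean is within one third of the required tolerance with probability at least $3/4$.

We now use the selection rule of [20]. Among $O(\log(1/\omega))$ independent means, more than half are this accurate with probability at least $1-\omega$. Select the mean that is the centre of the smallest ball containing more than half of them. The radius of this ball is at most two thirds of the tolerance, and the ball contains an accurate mean. ∎

### A.2 Proof of Lemma 2

Put $\mu=2\delta+\|s\|$. A global minimizer satisfies $G+(B+\mu I)s=0$ and $B+\mu I\succeq0$ [17, Theorem 3.1]. This gives the last claim of the lemma, and also $\langle G,s\rangle+\frac12\langle s,Bs\rangle\le-\frac\mu2\|s\|^2$.

Let $u=\|g\|$ and $b=\mu\|s\|$, and let $u^+$ be the new gradient norm. The function $\ell(u)=\sqrt{\delta^2+u}-\delta$ is increasing and concave, with $\ell(0)=0$ and $\ell(b)=\|s\|$. In particular $\psi(b)=\mu\|s\|^2$. By (1) and (2),
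$$f({\rm Exp}_xs)-f(x)\le-\tfrac14\psi(b)+\theta u\,\ell(b),\qquad u^+\le\theta u+2b.$$
Monotonicity gives $u\,\ell(b)\le\psi(u)+\psi(b)$. Together with concavity it also gives
$$\psi(u^+)\le\psi(2\theta u)+\psi(4b)\le2\theta\psi(u)+16\psi(b).$$
Hence $\Phi$ changes by at most
$$\big(\theta-\tfrac18\big)\psi(b)+\big(\tfrac{65}{64}\theta-\tfrac1{128}\big)\psi(u)\le-\tfrac1{256}\big(\psi(b)+\psi(u)\big).$$
Finally, $\psi(b)\ge2\delta\|s\|^2$. ∎

## Appendix B: Proof of Lemma 3

We analyze an ideal run that never aborts and receives the exact $\nabla q(s)$ whenever $\|s\|>1$. It agrees with the real run until the latter aborts. By (1), its answers have the form $\nabla q(s)+e+\xi$, where $\|e\|\le\frac12$. The noise $\xi$ has conditional mean zero and conditional second moment at most $\theta^2(\|\nabla q(s)\|+\frac12)^2$.

Put $\eta=1/(4\lambda)$, so that
$$\eta k=2\theta a,\qquad a^2/\eta=\Lambda/16.$$
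Since $H\succeq-5\delta I$, we have $\|(H+\lambda I)^{-1}\|\le2/\lambda$ and $\|H(H+\lambda I)^{-1}\|\le1$. Define
$$Q(y)=\min_s\Big\{q(s)+\frac\lambda2\|s-y\|^2\Big\},$$
with minimizer $p(y)$. Then $Q(0)\le0$ and $\nabla Q(y)=\lambda(y-p(y))=\nabla q(p(y))$. The function $Q$ is quadratic, and its Hessian $A=\lambda H(H+\lambda I)^{-1}$ satisfies $\|\eta A\|\le\frac14$.

Let $\tau\le k-1$ be the last index executed. Write
$$u_t=\eta\nabla Q(y_t),\qquad r_t=(H+\lambda I)(s_t-p(y_t)),\qquad z_t=w_t-u_t.$$
Then
$$z_t=-\eta\lambda(H+\lambda I)^{-1}r_t,\qquad \|z_t\|\le2\eta\|r_t\|,\qquad \eta\nabla q(s_t)=w_t+\eta r_t.$$
For $t<\tau$ put $h_t=y_{t+1}-y_t=v_t-2w_t$, and set $h_{-1}=r_{-1}=0$. The stopping rule gives $\|h_t\|\le2a$ for $t<\tau$, and
$$\sum_{t<\tau}\|w_t\|^2\le a^2,\qquad \|v_t\|\le a,\quad\|y_t\|\le\tfrac14\quad(t\le\tau).\tag{4}$$

### B.1 Inner Iterations

Condition on the history before iteration $t$, which determines whether $t\le\tau$. Let $\mathbb E_t$ and $\|\cdot\|_{L^2}$ refer to this conditional law. The residuals $r^i=(H+\lambda I)(s-p(y_t))$ of the inner iterates obey
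$$r^{i+1}=Er^i-(I-E)(e+\xi),\qquad E=(B-H)(B+\lambda I)^{-1},\qquad\|E\|\le\tfrac1{28}.$$
Also $\|\nabla q(s)\|\le\|u_t\|/\eta+\|r^i\|$. Therefore
$$\|r^{i+1}\|_{L^2}\le\tfrac12\|r^i\|_{L^2}+2\theta\|u_t\|/\eta+1,\qquad \|\mathbb E_tr^{i+1}\|\le\tfrac12\|\mathbb E_tr^i\|+1.$$
Iterating the first inequality,
$$\|r^i\|_{L^2}\le2^{-i}\|r^0\|+4\theta\|u_t\|/\eta+2.\tag{5}$$

The starting residual satisfies $\|r^0\|\le\|r_{t-1}\|+2a\lambda$. It also satisfies $\|r^0\|\le K+3\lambda$, because $\|s_{t-1}\|\le1$ by (4). The choice of $m$ now yields
$$\|\mathbb E_tr_t\|\le3,\qquad\|r_t\|_{L^2}\le4\theta\|u_t\|/\eta+3.\tag{6}$$

### B.2 Accumulated Error

Let $Z^2=\eta^2\sum_{t\le\tau}\|r_t\|^2$ and $S^2=\sum_{t\le\tau}\|u_t\|^2$. We have $\|u_0\|\le a$ and $\|u_t-u_{t-1}\|\le a/2$. So $S$ is bounded, and (4) gives $S^2\le C(a^2+Z^2)$. By (6),
$$\mathbb EZ^2\le32\theta^2\,\mathbb ES^2+18\eta^2k.$$
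For large $\Lambda$ these inequalities imply
$$\mathbb EZ^2\le C\theta^2a^2,\qquad\mathbb ES^2\le Ca^2.\tag{7}$$

An inner iterate has norm at most $\frac14+4\|u_t\|+8\eta\|r^i\|$. Apply Markov's inequality with (5), and sum over $i$ and $t$. By (7), the probability of an abort is at most $C(m+k)a^2$. This is at most $C/\Lambda$, since $m\le Ck$ and $k\ge\Lambda$.

### B.3 Quality of a Candidate

If a candidate is returned, then $\eta\nabla q(\bar s)=(-v_k+\eta\sum_tr_t)/k$. Hence
$$\|{\rm grad}f({\rm Exp}_x\bar s)\|\le\frac\Lambda2+\frac12+\frac1k\Big\|\sum_{t\le\tau}r_t\Big\|.$$
Split each $r_t$ into its conditional mean and a martingale difference. By (6) and (7), the last term has expectation at most $3+(\mathbb EZ^2)^{1/2}/(\eta k)\le C$. Markov's inequality and the bound on aborting prove part 1.

### B.4 Quality of a Step

Put $b_t=w_t+w_{t+1}$. Since $Q$ is quadratic,
$$\eta Q(y_\tau)-\eta Q(0)=\frac12\sum_{t<\tau}\langle b_t,v_{t+1}-w_t\rangle-\frac N2,\qquad N=\sum_{t<\tau}\langle z_t+z_{t+1},h_t\rangle.$$
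We can rewrite
$$N=\sum_{t\le\tau}\langle z_t,v_t+h_{t-1}\rangle-\langle z_\tau,v_\tau\rangle-2\sum_{t<\tau}\langle z_t,w_t\rangle.$$
The vector $v_t+h_{t-1}$ is known before iteration $t$ and has norm at most $3a$. The splitting of B.3 therefore bounds the expected absolute value of the first sum by $Ca((\mathbb EZ^2)^{1/2}+\eta k)$. The other two terms are at most $CaZ$ in absolute value, by (4). Thus $\mathbb E|N|\le C\theta a^2$.

The identities
$$\langle b_t,v_{t+1}\rangle=\langle v_t,v_{t+1}\rangle-\langle v_{t+1},v_{t+2}\rangle,\qquad 2\langle b_t,w_t\rangle=\|b_t\|^2+\|w_t\|^2-\|w_{t+1}\|^2$$
telescope. Using also $2\langle v_\tau,v_{\tau+1}\rangle\ge\|v_{\tau+1}\|^2-\|w_\tau\|^2$, we obtain
$$\eta Q(y_\tau)\le-\frac14\Big(\|v_{\tau+1}\|^2+\|w_0\|^2+\sum_{t<\tau}\|b_t\|^2\Big)+\frac12\|w_\tau\|^2+|N|.\tag{8}$$

For $0<t<\tau$ we have $u_{t+1}-2u_t+u_{t-1}=\eta A(b_{t-1}-3w_t)$. Equivalently,
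$$(4I-3\eta A)w_t=b_t+(I-\eta A)b_{t-1}-(z_{t+1}-2z_t+z_{t-1}).$$
Taking $\ell_2$ norms over these $t$ gives $\frac{13}4\|w\|\le\frac94\|b\|+4\|z\|$, and so
$$\sum_{0<t<\tau}\|w_t\|^2\le\sum_{t<\tau}\|b_t\|^2+16Z^2.$$
If a step is returned, the stopping rule and (8) now give
$$\eta Q(y_\tau)\le-\tfrac14a^2+\tfrac34\|w_\tau\|^2+4Z^2+|N|.$$

Next,
$$q(s_\tau)+\tfrac\lambda2\|s_\tau-y_\tau\|^2=Q(y_\tau)+\tfrac12\langle r_\tau,(H+\lambda I)^{-1}r_\tau\rangle,$$
so $\eta q(s_\tau)\le\eta Q(y_\tau)-2\|w_\tau\|^2+4Z^2$. The new gradient norm $u^+$ satisfies $\eta u^+\le\|w_\tau\|+Z+\eta$. Consequently
$$\tfrac\eta{128}\psi(u^+)\le\tfrac12(\eta u^+)^2\le\|w_\tau\|^2+2Z^2+2\eta^2.$$
Adding these bounds and using (1) proves part 2 with $R=1+(10Z^2+|N|)/\eta$. Indeed, $\mathbb ER\le1+C\theta a^2/\eta\le C$. ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Main Proof of Theorem 1

Consider the modified run in which every estimate from Lemma 1 that misses its tolerance is replaced by the exact quantity. Assumption 1 and the resampling rule ensure (2) throughout this run.

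A warm-up step decreases $f$ by at least
$$\frac{\|g\|^2-\|G-g\|^2}{2K}\ge\frac{\|G\|^2}{4K}.$$
There are thus at most $K/\delta=O(T)$ warm-up steps, and afterwards $\Phi-\inf f\le2\Delta$.

Consider a cubic step. If $\|G\|>a\lambda$, then $\psi(\|g\|)\ge a^2\lambda/2=\Lambda/128$. Otherwise $\|s\|>2\delta$. In both cases Lemma 2 shows that $\Phi$ decreases by at least $\max(1,\|s\|)$, provided $\Lambda$ is large.

For bookkeeping, lower $\Phi$ by $\Lambda/64$ when the algorithm stops. By Lemma 3, an iteration that calls Algorithm 2 changes $\Phi$ in conditional expectation by at most
$$-\frac\Lambda{64}\Big(1-\frac C\Lambda\Big)+C\le-1,$$
and its step has length at most one. Since $\Phi\ge\inf f-\Lambda/64$, summing over iterations gives
$$\mathbb E\sum\max(1,\|s\|)\le2\Delta+\Lambda=O(T).$$

With probability at least $0.9$, both the number of iterations and the total step length are therefore $O(T)$. Taking $\omega=c/T$ in Lemma 1, the same holds for the real run, with all estimates accurate, with probability at least $0.8$. The output then has gradient norm at most $2\Lambda/(1-\theta)\le\epsilon$.

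Each iteration uses $O(\rho(km+\log T))$ gradient samples, and $m=O(\log T)$. There are $O(1+T/k^2)$ Hessian estimates, each costing $O(k^3\log d\log T)$ calls. The theorem follows because $k=O(\kappa^{1/7})$ and $k^2=O(T)$. ∎

### C.2 Main Proof of Theorem 3(1)

Rescale so that $L=1$ and $\epsilon=25$, and take $\delta=1$ and $\theta=1/512$. Run the warm-up, which takes $O(\sqrt\kappa)$ steps. Then take cubic steps with fresh estimates until $\|G\|\le12$ and $B\succeq-4I$. At that point $\|g\|\le25$ and $H\succeq-5I$, as required.

By Lemma 2, every earlier step decreases $\Phi$ by an absolute constant, so there are $O(T)$ steps. Lemma 1 with $\omega=c/(T\kappa)$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

Apart from the problem parameters, symbols in Appendices D and E are defined afresh.

### D.1 Supporting Lemma: Hiding a Chain

We combine the random embedding of [4] with the Bernoulli oracles of [14, 21].

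Partition the coordinates of $\mathbb R^n$ into *levels* $1,\dots,J$. Let $y_{\le j}$ denote $y$ with all levels above $j$ set to zero. For $\iota\in\{0,1\}$ and an integer $W\ge1$, call $F:\mathbb R^n\to\mathbb R$ an *$(\iota,W)$-chain* if, whenever $y=y_{\le j}$:

- $\nabla F(y)$ is supported on levels at most $j+\iota$;
- $\nabla^2F(y)$ is supported on rows and columns of levels at most $j+W$.

We also require that $\nabla^2F$ is $C$-Lipschitz, that $\|\nabla F(0)\|\le1$, and that
$$\|\nabla^2F(y)\|\le h,\qquad\langle\nabla F(y),y\rangle\ge-\Gamma$$
for all $y$, where $h,\Gamma\ge1$. For a set $\mathcal Z$ of coordinates, put $\tilde F(y)=F(y)+\frac12\|y_{\mathcal Z}\|^2$.

Let $u_1,\dots,u_n$ be independent uniform unit vectors in $\mathbb R^D$. Define the isometry $Uy=(y_1u_1,\dots,y_nu_n)\in\mathbb R^{nD}$, and put $R=h+128\Gamma$. Fix a smooth, concave, nondecreasing function $\varpi$ that equals $t$ on $[0,1]$ and is constant on $[2,\infty)$. Set
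$$\pi(x)=R\,\varpi\Big(\frac{\|x\|}R\Big)\frac x{\|x\|},\qquad f(x)=F(U^\top\pi(x))+\frac12\|x_{\mathcal Z}\|^2+\frac{\|x\|^2}{128R}.$$
Here $x_{\mathcal Z}$ consists of the blocks of $x$ indexed by $\mathcal Z$, so the quadratic terms do not depend on $U$.

We have $\|\pi\|\le2R$, $\|\pi'\|\le1$, $\|\pi''\|\le C/R$ and $\|\pi'''\|\le C/R^2$. By the chain rule, $\nabla^2f$ is $C$-Lipschitz and has norm at most $Ch$. Also $f(0)-\inf f\le F(0)-\inf F$.

Write $y=U^\top\pi(x)$. The vector $\pi'(x)x$ equals $\pi(x)$ times a number in $[0,1]$. Hence $\langle\nabla f(x),x\rangle\ge\|x\|^2/(64R)-\Gamma$, and
$$\|\nabla f(x)\|\ge\tfrac1{128}\qquad(\|x\|\ge R).\tag{9}$$
Inside the ball $\pi$ is the identity, so
$$\|\nabla f(x)\|\ge\|\nabla\tilde F(y)\|-\tfrac1{64},\qquad\lambda_{\min}(\nabla^2f(x))\le\lambda_{\min}(\nabla^2\tilde F(y))+\tfrac1{64}\qquad(\|x\|<R).\tag{10}$$

**Lemma 4 (Hiding).** Let $p,\vartheta\in(0,1]$, and let $N\ge1$ satisfy $N(\iota+Wp)\le J/20$. For some $D$ polynomial in $n,N,R,1/\vartheta$, there is an unbiased oracle for $f$ with
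$$\|\hat G-\nabla f\|\le\vartheta,\qquad\|\hat H\|\le Ch/p,\qquad\mathbb E\|\hat H\|^2\le Ch^2/p$$
and the following property. For any algorithm making $N$ calls, with probability at least $0.9$, the last level of $y$ has norm below $1/32$ at every query and at the output.

*Proof.* Put
$$p_0=\frac1{100N},\qquad\nu=\frac{c\,\vartheta p_0}{h\sqrt n},\qquad D=\Big\lceil\frac{400(N+1)R^2}{\nu^2}\Big\rceil.$$
Let $j=j(x)$ be the highest level containing a coordinate with $|y_i|>\nu$, or zero if there is none. Let $f_j$ be $f$ with $F(y)$ replaced by $F(y_{\le j})$. For independent Bernoulli variables $\zeta,\zeta'$ with means $p_0,p$, define
$$\hat G=\nabla f_{j+\iota}+\frac\zeta{p_0}\nabla(f-f_{j+\iota}),$$
$$\hat H=\nabla^2f_j+\frac{\zeta'}p\nabla^2(f_{j+W}-f_j)+\frac\zeta{p_0}\nabla^2(f-f_{j+W}).$$
The derivatives are taken with $j$ held fixed. Both estimates are unbiased.

Since $\|y-y_{\le j}\|\le\nu\sqrt n$, comparing derivatives with those at $y_{\le j}$ and using the chain property gives
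$$\|\nabla(f-f_{j+\iota})\|\le2h\nu\sqrt n,\qquad\|\nabla^2(f-f_{j+W})\|\le C\nu\sqrt n.$$
The stated bounds on the oracle follow.

With probability at least $0.99$, all $N$ variables $\zeta$ vanish. Condition on this, on the variables $\zeta'_t$, and on the algorithm's seed. Put $J_t=\iota t+W\sum_{i\le t}\zeta'_i$, and treat the output as query $N+1$.

Consider a shadow run in which $j(x_t)$ is computed from levels at most $J_{t-1}$ only. By induction, its query $x_t$ depends only on the $u_i$ of those levels. The remaining $u_i$ are independent of $x_t$, so
$$\mathbb E\|y-y_{\le J_{t-1}}\|^2\le4R^2/D.$$
By Markov's inequality and a union bound, with probability at least $0.99$ no remaining coordinate exceeds $\nu$ at any query. On this event the shadow and real runs agree.

Finally, $\mathbb EJ_N\le J/20$, so $J_N<J$ with probability at least $0.95$. The last level then always has norm at most $\nu\sqrt n<1/32$. ∎

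To obtain strong growth, we replace $\hat G$ by the exact gradient at every point where the gradient norm is below $\vartheta/\sqrt{\rho-1}$. The modified oracle is unbiased and satisfies $\|\hat G-g\|^2\le(\rho-1)\|g\|^2$ surely. A run that never queries such a point is unaffected.

### D.2 Supporting Lemma: The Hard Function

Stiff paths that delay gradient methods go back to [5], and monotone gates to [4]. A single Hessian would reveal all such paths at once. We therefore group the paths into stages and switch on the stiffness of a stage only when it is reached.

Let $k$ be a large integer, $\ell=16k^2$, and $m=\lfloor c_0k^2\rfloor$ for a small constant $c_0$. Fix the following smooth functions, with their first three derivatives bounded independently of $k$.

- $\Psi$ is nondecreasing. It equals $0$ on $(-\infty,\frac1{64}]$ and $1$ on $[\frac1{32},\infty)$.
- $\Theta$ is nonnegative and nondecreasing. It has $\Theta'=1$ on $[-1,1]$ and $\Theta'=0$ outside $[-2,2]$.
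- $V(0)=0$ and $0\le V'\le1$. We have $V'=1$ on $(-\infty,-1]\cup[1,\ell]$, and $V'=0$ on $[-\frac12,\frac12]\cup[\ell+1,\infty)$.

Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(r)=\min(r,\ell)$. The ratio $\omega(r)=\phi'(r)/r$ equals $r/2$ for $r\le\ell$ and $\ell-\ell^2/(2r)$ afterwards. It is nondecreasing and $\frac12$-Lipschitz. At $r=\|w\|$, the Hessian of $\phi(\|w\|)$ is
$$\omega(r)I+\omega'(r)\,ww^\top/r.$$
It is $C$-Lipschitz, has norm at most $\ell$, and vanishes at $w=0$.

On $\mathbb R^{3k}$ let $(\partial z)_i=z_{i+1}-z_i$ for $i<3k$. Let $\alpha$ be the unit vector with $\alpha_i$ proportional to $(k+1-i)_+$, and let $\beta$ be its reversal. With $\mathbf e$ the positive constant unit vector, direct summation gives
$$\|\partial\alpha\|^2=\|\partial\beta\|^2\le3/k^2,\qquad\langle\alpha,\mathbf e\rangle=\langle\beta,\mathbf e\rangle\ge\tfrac12.\tag{11}$$
The kernel of $\partial^\top\partial$ is spanned by $\mathbf e$. Its other eigenvalues are at least $4\sin^2(\pi/(6k))\ge k^{-2}$.

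There are $S$ stages. Stage $b$ consists of a scalar $t_b$ followed by vectors $z_{b,1},\dots,z_{b,m}\in\mathbb R^{3k}$. We call these scalars and vectors *units* and number them consecutively. A scalar unit has input and output $t_b$. A vector unit $z$ has input $\langle\alpha,z\rangle$ and output $\langle\beta,z\rangle$. Put ${\rm out}_0=1$ and $\partial z_b=(\partial z_{b,i})_i$, and define
$$F=-\sum_e\Psi({\rm out}_{e-1})\,\Theta({\rm in}_e)+\sum_{b=1}^S\Big[\phi\big(\|(t_b,\partial z_b)\|\big)-\phi(|t_b|)-V(t_b)\Big].$$

Let $\mathcal Z$ contain all coordinates of vector units. Each $t_b$ forms a level. In a vector unit, the first $k$ coordinates form one level, each of the next $k$ forms its own level, and the last $k$ form one level. A stage thus has $W=1+m(k+2)$ levels, and $J=SW$.

**Lemma 5 (Hard Function).** The function $F$ is a $(1,W)$-chain with $h=Ck^2$, $\Gamma=CSk^2$ and $F(0)-\inf F\le CSk^2$. If $\|\nabla\tilde F(y)\|\le1/32$, then every output is at least $1/32$.

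*Proof.* **Chain property.** Let $y=y_{\le j}$. The $e$-th term of the first sum has nonzero derivatives only if ${\rm out}_{e-1}>0$. It then involves only levels at most $j+1$.

The gradient of a bracket with respect to $z_{b,i}$ is a multiple of $\partial^\top\partial z_{b,i}$, which advances the support by at most one level. Its derivative in $t_b$ vanishes at $t_b=0$. Its Hessian vanishes when the whole stage is zero. This proves both support conditions.

**Regularity.** Terms of the first sum with the same parity act on disjoint units, and the brackets act on disjoint stages. This gives the bounds on $\nabla^2F$, and clearly $\|\nabla F(0)\|=1$.

Each term of the first sum is bounded by a constant, as is its radial derivative $\langle\nabla(\cdot),y\rangle$. The difference of the two $\phi$ terms is nonnegative and has nonnegative radial derivative. Finally, $V(t)\le\ell+1$ and $tV'(t)\le\ell+1$. This gives the bounds on $\Gamma$ and on the gap.

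**Outputs.** Suppose $\|\nabla\tilde F(y)\|\le1/32$, and fix a stage $b$. Put $r=\|(t_b,\partial z_b)\|$ and $M=I+\omega(r)\partial^\top\partial$. Differentiating in $z_{b,i}$ gives
$$Mz_{b,i}=p_i\alpha+q_i\beta+\varepsilon_i,\qquad0\le p_i,q_i\le C,\qquad\sum_i\|\varepsilon_i\|^2\le32^{-2}.\tag{12}$$
Here $p_i=\Psi({\rm out}_{e-1})\Theta'({\rm in}_e)$, where $e$ is the number of the unit $z_{b,i}$.

The matrix $M\succeq I$ commutes with $\partial^\top\partial$, so $\|\partial M^{-1}v\|\le\|\partial v\|$ for every $v$. By (11) and (12),
$$\|\partial z_b\|\le C\sqrt m/k+\tfrac1{16}\le1$$
when $c_0$ is small. The derivative of the two $\phi$ terms in $t_b$ therefore has absolute value
$$|t_b|\big(\omega(r)-\omega(|t_b|)\big)\le\tfrac12|t_b|(r-|t_b|)\le\tfrac14\|\partial z_b\|^2\le\tfrac14.$$

We now argue by induction along the units. Suppose the output preceding $t_b$ is at least $1/32$. If $t_b\le\ell$, the derivative of $\tilde F$ in $t_b$ is at most
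$$-\Theta'(t_b)-V'(t_b)+\tfrac14\le-\tfrac34,$$
a contradiction. Hence $t_b>\ell$ and $\omega(r)\ge8k^2$. It follows that $\|M^{-1}-\mathbf e\mathbf e^\top\|\le\frac19$. By (11), both $\langle\beta,M^{-1}\alpha\rangle$ and $\langle\beta,M^{-1}\beta\rangle$ exceed $\frac18$.

Suppose next that the output preceding $z_{b,i}$ is at least $1/32$. If $|\langle\alpha,z_{b,i}\rangle|\le1$, then $p_i=1$. Otherwise (12) gives $1<p_i+q_i+\frac1{32}$. In both cases $p_i+q_i\ge\frac12$, so
$$\langle\beta,z_{b,i}\rangle\ge\tfrac1{16}-\tfrac1{32}=\tfrac1{32}.$$
This completes the induction. ∎

### D.3 Main Proof of Theorem 2

Apply Lemma 4 to this $F$ with
$$p=1/W,\qquad N=\lfloor SW/40\rfloor,\qquad\vartheta=\min(1,\sqrt{\rho-1})/128.$$
By Lemma 5, (9) and (10), with probability at least $0.9$ all queries and the output have gradient norm at least $1/128$. On this event the modification that enforces strong growth does not affect the run. Moreover,
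$$\mathbb E\|\hat H\|^2\le Ck^4W\le Ck^7.$$

Replace $f$ by $cLr^3f(x/r)$ with $r=C\sqrt{\epsilon/L}$, and scale the oracle accordingly. The constants can be chosen so that the Hessian is $L$-Lipschitz and the gradient bound exceeds $\epsilon$. The initial gap is then at most $CSk^2\epsilon^{3/2}/\sqrt L$, and $\mathbb E\|\hat H\|^2\le Ck^7L\epsilon$.

Choose $S=\lfloor cT/k^2\rfloor$ and $k=\lfloor c'\kappa^{1/7}\rfloor$. For small $c'$ we have $S\ge1$, because $T\ge\kappa^{2/7}$. Both assumptions hold, and $N\ge cSk^3\ge cT\kappa^{1/7}$. Averaging over $U$ gives a fixed instance on which the algorithm fails with probability at least $0.9$. ∎

**Remark.** Before scaling, this oracle satisfies $\|\hat H\|\le Ck^5$ surely. If $\|\hat H\|\le K$ is required for every sample, as in [1], taking $k$ of order $\kappa^{1/10}$ gives the lower bound $\Omega(\epsilon^{-8/5})$.

## Appendix E: Proof of Theorem 3(2) and 3(3)

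We use a variant of the curvature chain of [14]. Strong growth allows no gradient noise at its saddle points. We therefore add an independent function whose gradient the algorithm cannot drive to zero.

### E.1 The Curvature Chain

Put $\Xi(t)=\Psi(|t|/32)$ and $y_0=1$, and define
$$F(y)=\sum_{i=1}^n\Xi(y_{i-1})\big(e^{-y_i^2/2}-1\big).$$
Let each coordinate be a level, and take $\mathcal Z=\emptyset$. Then $F$ is a $(0,1)$-chain with $h=C$, $\Gamma=Cn$ and gap at most $n$.

Suppose $|y_n|<1$, and let $i$ be the first index with $|y_i|<1$, so that $\Xi(y_{i-1})=1$.

- If $|y_i|\ge\frac12$, the contributions to the derivative in $y_i$ have the same sign. Its absolute value is therefore at least $|y_i|e^{-y_i^2/2}>0.4$.
- If $|y_i|<\frac12$, the second derivative in $y_i$ is $(y_i^2-1)e^{-y_i^2/2}<-0.6$.

Apply Lemma 4 with $N=\lfloor n/(20p)\rfloor$. By (9) and (10), with probability at least $0.9$ the output satisfies
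$$\|\nabla f\|\ge\tfrac1{128}\qquad\text{or}\qquad\lambda_{\min}(\nabla^2f)\le-\tfrac12.\tag{13}$$
This holds for every $\vartheta\in(0,1]$.

### E.2 Main Proof of Part 2

We use the following result [4, Lemmas 5 and 6]. For each $N'$ there is a random smooth function $\varphi$, in dimension polynomial in $N'$, with gap at most $12N'$ and with $C$-Lipschitz gradient and Hessian. With probability at least $0.9$, the first $N'$ points of any algorithm with access to all its exact derivatives have $\|\nabla\varphi\|>1/2$.

Take $N'=N+1$ and $s=(N+1)^{-1/3}$, and consider
$$f(x)+s^3\varphi(x'/s),$$
with the second summand independent of the first. Its gap is at most $n+12$. Return exact derivatives for the second summand. For the first, use Lemma 4 with $\vartheta=\min(1,\sqrt{\rho-1})\,s^2/2$.

When analyzing either summand, regard the other as part of the algorithm. With probability at least $0.8$, the output satisfies (13) and every query has total gradient norm above $s^2/2$. We enforce strong growth as after Lemma 4, using the total gradient. This does not affect these runs.

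Rescale as in D.3, with constants such that (13) excludes an $\epsilon$-local minimizer. The choices $n=\lfloor cT\rfloor$ and $p=C/\kappa$ satisfy both assumptions and give $N\ge cT\kappa$. Averaging gives a fixed hard instance. ∎

### E.3 Main Proof of Part 3

We bound the Frobenius norm of the Hessian noise before rescaling. Since $\nu<\frac12$, the functions $f$ and $f_{j+1}$ agree near the query. The noise is zero if $j=n$. Otherwise it equals
$$\Big(\frac{\zeta'}p-1\Big)\nabla_x^2\,\chi(U^\top\pi(x)),\qquad\chi(y)=\Xi(y_j)\big(e^{-y_{j+1}^2/2}-1\big).$$

Write $\pi(x)=\varrho(r)x$ with $r=\|x\|$. By the chain rule, the Hessian in this display is a matrix of rank at most four plus
$$\frac{\varrho'(r)}{r\varrho(r)}\,\langle\nabla\chi(y),y\rangle\,I.$$
We have $\varrho'=0$ for $r<R$ and $|r\varrho'/\varrho|\le1$. Also $|\langle\nabla\chi(y),y\rangle|\le C\nu^2$, because $|y_{j+1}|\le\nu$. The multiple of the identity thus has Frobenius norm at most $C\nu^2\sqrt{nD}/R^2\le C$. The whole Hessian has spectral norm at most $C$, so the part of rank at most four also has Frobenius norm at most $C$.

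Consequently $\mathbb E\|\hat H-H\|_F^4\le Cp^{-3}$, which becomes $C(L\epsilon)^2p^{-3}$ after rescaling. The choice $p=C\kappa^{-2/3}$ meets both Assumption 2 and the fourth-moment bound. The argument of E.2 then gives $N\ge cT\kappa^{2/3}$. ∎
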